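\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\1}{{\bf 1}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\Av}{{\bf Av}\,}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cH}{{\cal H}}
\newcommand{\cF}{{\cal F}}
\newenvironment{pf}[1][Proof]{\medskip\noindent{\bf #1:}}{\hfill$\square$\bigskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\Large\bf Stable laws for the spin correlations\\[2mm]
of the even diluted perceptron below condensation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

\begin{abstract}
We study the correlation of two given spins in the diluted perceptron model with a bounded, continuous, non-constant and even potential, at every density below the condensation threshold. Its size is governed by an explicit index $s\in[0,2)$. When $s>0$, the correlation multiplied by $N^{1/s}$ converges to a mixture of symmetric $s$-stable laws. We also find the asymptotics of all its absolute moments. In particular, below condensation, the known high temperature bound $K/N$ on the mean absolute correlation holds if and only if $s<1$.
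\end{abstract}

\section{Introduction}

The cavity method for spin glasses starts from the fact that two given spins are almost independent at high temperature. For the Sherrington--Kirkpatrick model this fact is known in a precise form. The covariance is of order $N^{-1/2}$, and its limit law was found by Hanen \cite{Ha}; Brennecke, Schertzer and Van Dam \cite{BSV} later explained that law by a sum over self-avoiding paths. The purpose of this paper is to obtain an equally precise description in a diluted model, where both the scale and the law turn out to be different.

\vspace{0.3cm}

The model is the diluted perceptron of M\'arquez-Carreras, Rovira and Tindel \cite{MRT}. Given $\al,\ga>0$ and $M=\lfloor\al N\rfloor$, its Hamiltonian on $\Sigma_N=\{-1,1\}^N$ is
$$
-H_{N,M}(\si)=\sum_{k\le M}u(S_k(\si)),\qquad
S_k(\si)=\sum_{i\le N}g_{i,k}\,\ga_{i,k}\,\si_i .
$$
Here the $g_{i,k}$ are standard Gaussian, the $\ga_{i,k}$ are Bernoulli with parameter $\ga/N$, and all of them are independent. The potential $u$ is bounded and continuous, and $U_\infty=\|u\|_\infty$. We write $Z_{N,M}$ for the partition function, $\langle\cdot\rangle$ for the Gibbs average and $\Av$ for the uniform average over all the spin variables in an expression.

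Adapting the method of \cite[Chapter 7]{Tb}, Corollary 2.3 of \cite{MRT} shows that
\begin{equation}\label{mrt}
\E\left|\langle\si_1\si_2\rangle-\langle\si_1\rangle\langle\si_2\rangle\right|\le\frac KN
\end{equation}
under a smallness condition that forces $12\al\ga^2U_\infty<1$. The rate $1/N$ is the square of the fully connected one. Yet for large $\ga$, and after rescaling $u$, the model resembles the fully connected perceptron. This raises a question: how far does (\ref{mrt}) survive inside the replica symmetric phase, and what replaces it?

\vspace{0.3cm}

We answer this question for even potentials. {\it Throughout the paper, $u$ is bounded, continuous, even and not constant.} The magnetizations then vanish, and the replica symmetric formula takes the form
\begin{equation}\label{rs}
\lim_{N\to\infty}\frac1N\E\log Z_{N,M}
=\log2+\al\,\E\log\Av\exp u\Big(\sum_{i\le p}g_i\si_i\Big),
\end{equation}
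where $p$ is Poisson with mean $\ga$ and the $g_i$ are standard Gaussian, all independent. The {\it condensation threshold} $\al_c=\al_c(\ga,u)$ is the supremum of the $\al$ for which (\ref{rs}) holds. Our results are expressed through
\begin{equation}\label{defJ}
J=\frac{\Av\si_1\si_2\exp u\big(\sum_{i\le p+2}g_i\si_i\big)}
{\Av\exp u\big(\sum_{i\le p+2}g_i\si_i\big)},
\qquad \la(r)=\al\ga^2\,\E|J|^r\quad(r>0).
\end{equation}
We have $|J|\le\tanh U_\infty$. On $\{p=0\}$ we have $J=\tanh\frac12(u(g_1+g_2)-u(g_1-g_2))$, so the support of $|J|$ contains an interval $[0,\eta]$ with $\eta>0$. Thus $\la$ is continuous and decreases strictly to $0$. If $\la(0+)>1$, we define the {\it index} $s>0$ by
$$
\la(s)=1,\qquad\mbox{and we set}\qquad m=-\la'(s)\in(0,\infty).
$$
Otherwise we set $s=0$.

\vspace{0.3cm}

Several later works treat larger regions than \cite{MRT}, or related models. Biswas, Chen and Sen \cite{BCS} prove replica symmetry for general diluted models of fixed arity, perceptrons included, at high temperature or on subcritical graphs. Decorrelation up to condensation is proved in \cite{CEJKK} under a convexity assumption. Mossel, Sly and Sohn \cite{MSS} control the likelihood ratio of planted factor models below the weak recovery threshold without convexity. For the Viana--Bray model, Guerra and Toninelli \cite{GT} had already proved a central limit theorem for the overlaps. Overlaps, however, are tied to the even moments of $\langle\si_1\si_2\rangle$. These turn out to be carried by rare pairs of nearby spins, and even the optimal second moment bound only yields $\E|\langle\si_1\si_2\rangle|\le KN^{-1/2}$. The role of rare pairs on the Bethe lattice is discussed in the physics paper \cite{MPR}, through a function analogous to $\la$. To our knowledge, the exponents and the limit law below have not been obtained for any diluted spin glass.

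We borrow three ideas. The first is the use of a planted model to truncate a second moment, as in \cite{CEJKK,MSS}. The second is the expansion in orthogonal diagrams of Aizenman, Lebowitz and Ruelle \cite{ALR}, whose leading terms are paths, as in \cite{BSV}. The third comes from first passage percolation: Bhamidi, van der Hofstad and Hooghiemstra \cite{BHH} show that the shortest paths between two vertices of a sparse random graph form a Poisson process whose intensity involves two martingale limits. Their weights are independent and have a density, which ours need not, so we prove the version we need. The main new step is to show that the paths give the correlation to a precision far beyond $N^{-1/2}$, for every $\al<\al_c$.

\vspace{0.3cm}

The results are distributed as follows.
\begin{itemize}
\item In Section \ref{para} we prove that
$$
\frac1{2\sinh^2U_\infty}\le\al_c\le\frac1{\ga^2\E J^2},
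$$
so that $s<2$ when $\al<\al_c$. We also bound the lower tail of the partition function in that range.
\item In Section \ref{paths} we approximate $\langle\si_1\si_2\rangle$, for $\al<\al_c$, by a sum over the paths that join the two spins.
\item In Section \ref{law} we prove that, if $\al<\al_c$ and $s>0$, then
$$
N^{1/s}\langle\si_1\si_2\rangle\ \longrightarrow\ (\kappa W_1W_2)^{1/s}X
\quad\mbox{in law}.
$$
Here $\kappa$ is explicit, $X$ is symmetric $s$-stable, $W_1$ and $W_2$ are limits of branching martingales, and the three variables are independent.
\item In Section \ref{rates} we compute all absolute moments for $\al<\al_c$. In particular,
$$
\E|\langle\si_1\si_2\rangle|\sim
\begin{cases}
\dfrac{\la(1)}{1-\la(1)}\,N^{-1}&\mbox{if }s<1,\\[3mm]
m^{-1}N^{-1}\log N&\mbox{if }s=1,\\[1mm]
{\rm const}\cdot N^{-1/s}&\mbox{if }1<s<2.
\end{cases}
$$
Every $s\in(0,2)$ occurs for suitable parameters. The decorrelation exponent can therefore have a transition inside a phase where the free energy is affine in $\al$.
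\end{itemize}
Potentials that are not even, and the density $\al=\al_c$, are not treated.

\section{The paramagnetic phase}\label{para}

We begin with some notation. The letters $K,c$ denote positive constants that do not depend on $N$ and may change from line to line, and $N$ is always large. An index $k$, with its disorder $(g_{i,k},\ga_{i,k})_{i\le N}$, is called a {\it pattern}. It {\it contains} the spin $i$ if $\ga_{i,k}=1$, and this relation defines a bipartite graph $G$. Set $\theta=\tanh U_\infty$ and $\chi=\ga^2\E J^2>0$, so that $\la(2)=\al\chi$. With $\si_S=\prod_{i\in S}\si_i$, put
$$
\psi_k(\si)=\frac{e^{u(S_k(\si))}}{\Av e^{u(S_k)}}=\sum_S\hat\psi_k(S)\si_S,
\qquad \Psi_k=\prod_{l\le k}\psi_l,\qquad Z_k=\Av\Psi_k .
$$
Let $\langle\cdot\rangle_k$ be the Gibbs average for the first $k$ patterns, and let $R=R(\si,\tau)=N^{-1}\sum_i\si_i\tau_i$ be the overlap of two replicas. Two facts follow directly from the definitions.
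\begin{itemize}
\item[(F1)] We have $e^{-2U_\infty}\le\psi_k\le e^{2U_\infty}$, $\hat\psi_k(\emptyset)=1$, and $|\hat\psi_k(S)|\le\theta$ for $S\ne\emptyset$. Moreover $\hat\psi_k(S)=0$ unless $|S|$ is even and $k$ contains $S$.
\item[(F2)] The coefficient $\hat\psi_k(S)$ equals $\prod_{i\in S}{\rm sign}(g_{i,k})$ times a quantity that does not depend on the signs of the Gaussian variables. In particular $\E[\psi_k(\si)\,|\,G]=1$ for every $\si$.
\end{itemize}
Hence $(Z_k)$ is a martingale, and $\E\log Z_k$ is non-increasing and starts at $0$. Formula (\ref{rs}) is equivalent to $\E\log Z_M=o(N)$, so it holds for every $\al<\al_c$.

\begin{theorem}\label{tpara}
{\rm (i)} We have $1/(2\sinh^2U_\infty)\le\al_c\le1/\chi$.

\noindent{\rm (ii)} If $\al<\al_c$, then $\PP(Z_M<N^{-\delta})=O(N^{-A})$ for all $\delta,A>0$.

\noindent{\rm (iii)} If $\al>\al_c$, then $\max_{k\le M}\E\langle\si_1\si_2\rangle_k^2$ does not tend to $0$.
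\end{theorem}

Part (iii) explains why we stop at $\al_c$. The proof needs three lemmas. For $n$ replicas and a non-empty set $A\subset\{1,\dots,n\}$ of even size, let $q_A=N^{-1}\sum_i\prod_{a\in A}\si_i^a$. Let $|q|$ be the Euclidean norm of the vector $q=(q_A)$.

\begin{lemma}\label{lrep}
For each $n\ge2$, uniformly in the configurations,
\begin{equation}\label{nrep}
\E\prod_{a\le n}\psi_1(\si^a)\le1+\frac\chi2|q|^2+K_n\big(|q|^3+N^{-1}\big).
\end{equation}
Moreover $\phi(\si,\tau):=\E\psi_1(\si)\psi_1(\tau)-1=\Phi(R)+O(1/N)$, where, on $[-1,1]$,
\begin{equation}\label{Phi}
\Phi(x)=\frac\chi2x^2+O(x^4),\qquad \frac\chi2x^2\le\Phi(x)\le x^2\sinh^2U_\infty .
\end{equation}
Finally, for $\beta<1/2$ and all small enough $\ep>0$, depending on $n$ and $\beta$,
\begin{equation}\label{gauss}
\Av\big[e^{\beta N|q|^2}\1_{|q|\le\ep}\big]\le K .
\end{equation}
\end{lemma}

\begin{pf}
At the cost of an error $K_n/N$, we may let the pattern read a Poisson number $p$ of indices $i_1,\dots,i_p$, drawn with replacement. It applies to them the function $\psi$ on $\{-1,1\}^p$ that is proportional to $\exp u(\sum_jg_jx_j)$ and has average $1$. By symmetry of $g_j$, we may multiply each vector $(\si^a_{i_j})_{a\le n}$ by an independent uniform sign. These vectors are then independent, with density $1+\sum_Aq_A\prod_{a\in A}x^a$ with respect to the uniform law on $\{-1,1\}^n$. Expanding the densities, with $q_\emptyset=1$, turns the left side of (\ref{nrep}) into
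$$
\E\sum_{A_1,\dots,A_p}\ \prod_{j\le p}q_{A_j}\prod_{a\le n}\hat\psi(\{j:a\in A_j\}).
$$
Since $\hat\psi$ vanishes on singletons, the terms with exactly one non-empty $A_j$ are zero. Those with exactly two are zero unless the two sets coincide, and they add up to $\frac12\ga^2\sum_A\E J^{|A|}q_A^2\le\frac\chi2|q|^2$. The terms with three or more are bounded by $\sum_{j\ge3}(\ga\sum_A|q_A|)^j/j!$. This proves (\ref{nrep}).

For $n=2$ the expansion gives $\Phi(x)=\E\sum_{S\ne\emptyset}\hat\psi(S)^2x^{|S|}$, an even series with non-negative coefficients. A variable $Y$ with values in $[e^{-U_\infty},e^{U_\infty}]$ satisfies $\E Y^2\le(\E Y)^2\cosh^2U_\infty$. Thus $\Phi(1)\le\sinh^2U_\infty$, and (\ref{Phi}) follows.

Under $\Av$, the vector $q$ is the mean of $N$ independent bounded centered vectors with identity covariance. Given $\beta<\beta'<1/2$, Bernstein's inequality along a finite net of directions yields $\Av\1_{|q|>x}\le Ke^{-\beta'Nx^2}$ for $x\le\ep$, if $\ep$ is small. Integration gives (\ref{gauss}).
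\end{pf}

We now introduce the planted law $\PP^*$. Under it, $\si^*$ is uniform on $\Sigma_N$, and given $\si^*$ the patterns are independent, the $k$-th one having density $\psi_k(\si^*)$ with respect to its original law. The first $k$ patterns then have density $Z_k$, and given these patterns $\si^*$ has law $\langle\cdot\rangle_k$. By (F2), the graph $G$ keeps its law and is independent of $\si^*$. For $\ep\in(0,1)$ set
$$
Z_k^\ep(\si)=2^{-N}\sum_\tau\Psi_k(\tau)\1_{|R(\si,\tau)|>\ep}.
$$

\begin{lemma}\label{lover}
Let $\al<\al_c$ and $\ep\in(0,1)$. There is $c>0$ such that, for all $k\le M$,
\begin{equation}\label{over}
\E\big[\min(Z_k,Z_k^2)\langle\1_{|R|>\ep}\rangle_k\big]
\le\E^*\min\big(1,Z_k^\ep(\si^*)\big)\le e^{-cN}.
\end{equation}
Consequently $\E^*\langle\1_{|R|>\ep}\rangle_k\le2e^{-cN/2}$.
\end{lemma}

\begin{pf}
The first inequality follows from $\min(1,Z_k)Z_k^\ep/Z_k\le\min(1,Z_k^\ep)$. The last assertion follows from (\ref{over}) by splitting $\E Z_k\langle\1_{|R|>\ep}\rangle_k$ according to whether $Z_k\le e^{-cN/2}$.

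To prove the second inequality, fix $\al'\in(\al,\al_c)$ and let $M'=\lfloor\al'N\rfloor$. Changing one pattern changes $\log Z_k$ and $\log Z_k^\ep(\si^*)$ by at most $4U_\infty$. By sign symmetry, their laws given $\si^*$ do not depend on $\si^*$. By the bounded differences inequality, a deviation $\eta N$ from the mean thus has exponentially small probability, uniformly in $k\le M'$. This holds under $\PP^*$ for both variables, and under $\PP$ for the first.

\medskip\noindent{\it Step 1: $\E^*\log Z_k=o(N)$ uniformly in $k\le M'$.} The quantity $\E^*\log Z_k=\E Z_k\log Z_k$ is non-negative and non-decreasing in $k$, so we take $k=M'$. If it exceeded $2\eta N$ along a subsequence, we would have
$$
\E\big[Z_{M'}\1_{Z_{M'}\le e^{\eta N}}\big]=\PP^*(Z_{M'}\le e^{\eta N})\le e^{-cN},
$$
and so $\PP(e^{-cN/2}\le Z_{M'}\le e^{\eta N})\to0$. This is impossible, because $\al'<\al_c$ implies $N^{-1}\log Z_{M'}\to0$ in $\PP$-probability.

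\medskip\noindent{\it Step 2.} By concentration, it is enough to show that
$$
\limsup_{N\to\infty}\ \max_{k\le M}N^{-1}\E^*\log Z_k^\ep(\si^*)<0 .
$$
Suppose not. By Step 1, along a subsequence and for some $k=k(N)\le M$, we have $Z_k^\ep(\si^*)/Z_k\ge e^{-o(N)}$ with $\PP^*$-probability tending to $1$. We test configurations on the unused patterns. Let
$$
B=\Big\{\tau:\ \sum_{M<l\le M'}(\psi_l(\tau)-1)\ge(M'-M)\frac{\chi\ep^2}4\Big\}.
$$
Hoeffding's inequality gives $\PP(\tau\in B)\le e^{-4c_1N}$ for some $c_1>0$, and under $\PP$ the set $B$ is independent of $\langle\cdot\rangle_k$. The event ${\cal A}=\{\langle\1_B\rangle_k\ge e^{-2c_1N}\}$ therefore has $\PP({\cal A})\le e^{-2c_1N}$. By Step 1,
$$
\PP^*({\cal A})\le e^{c_1N}\PP({\cal A})+\PP^*(Z_{M'}>e^{c_1N})\longrightarrow0 .
$$
Now condition $\PP^*$ on $\si^*$ and on the first $k$ patterns. If $|R(\si^*,\tau)|>\ep$, the variables $\psi_l(\tau)-1$, $l>M$, are independent, with mean $\phi(\si^*,\tau)\ge\chi\ep^2/2-K/N$. So $\tau\in B$ with probability $1-o(1)$, uniformly in such $\tau$. Markov's inequality gives $\langle\1_B\rangle_k\ge Z_k^\ep(\si^*)/(2Z_k)$ with probability $1-o(1)$. Hence $\PP^*({\cal A})\to1$ along the subsequence, a contradiction.
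\end{pf}

The next lemma is the Kesten--Stigum bound for our model.

\begin{lemma}\label{lks}
We have $\al_c\le1/\chi$.
\end{lemma}

\begin{pf}
Suppose that $1/\chi<\al<\al_c$, and set
$$
x_k=\E^*\langle R^2\rangle_k=\frac1N\sum_j\E^*\langle\si_1\si_j\rangle_k^2\in[1/N,1].
$$
This sequence is non-decreasing, since $\langle\si_1\si_j\rangle_k$ is a $\PP^*$-martingale. Lemma \ref{lover} gives $\E^*\langle|R|^3\rangle_k=o(x_k)$ uniformly in $k\le M$.

Fix $d\ge1$ and let $M-\sqrt N\le k\le M$. Let $\E'$ be $\E^*$ conditioned on the event that, among the first $k$ patterns, exactly the last $d$ contain the spin $1$. The first $k-d$ patterns are then conditioned to leave this spin isolated. For quantities invariant under permutations of the spins, this amounts to a bias by the number of isolated spins. That number is binomial with mean at least $cN$, hence exponentially concentrated, and so
\begin{equation}\label{iso}
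\E'\langle R^2\rangle_{k-d}=(1+o(1))x_{k-d},\qquad \E'\langle|R|^3\rangle_{k-d}=o(x_{k-d}).
\end{equation}
For $j\ne1$ write $C_{ij}=\langle\si_i\si_j\rangle_{k-d}$, so that $C_{1j}=0$, and put
$$
Y_j=\sum_{k-d<l\le k}\ \sum_{i\ne1}\hat\psi_l(\{1,i\})C_{ij},\quad
T_j=\frac1N\sum_i\si_i^*C_{ij},\quad V_j=\frac1N\sum_iC_{ij}^2 .
$$
By (F2), given $\si^*$, the variable $\hat\psi_l(\{1,i\})$ in this sum has mean $\si_1^*\si_i^*\beta_N/N$ and second moment $\beta_N/N$, where $\beta_N\to\chi/\ga$. For $i\ne i'$, the product $\hat\psi_l(\{1,i\})\hat\psi_l(\{1,i'\})$ has mean $\si_i^*\si_{i'}^*\beta_N'/N^2$, where $|\beta_N'|\le\ga^2$. Since $\langle\si_1\si_j\rangle_k$ is the conditional expectation of $\si_1^*\si_j^*$, we get
\begin{align*}
\E'\langle\si_1\si_j\rangle_k^2&\ge\E'\big[2\si_1^*\si_j^*Y_j-Y_j^2\big]\\
&\ge\E'\big[2d\beta_N\si_j^*T_j-d\beta_NV_j-Kd^2(T_j^2+V_j/N)\big].
\end{align*}
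Here $\E'\si_j^*T_j=\E'V_j$ and $N^{-1}\sum_{j\ne1}V_j=\langle R^2\rangle_{k-d}-N^{-2}$. Since $\si^*$ acts as a further replica, H\"older's inequality gives
$$
\frac1N\sum_{j\ne1}\E'T_j^2\le\E'\big\langle R(\si^*,\si^1)R(\si^*,\si^2)R(\si^1,\si^2)\big\rangle_{k-d}
\le\E'\langle|R|^3\rangle_{k-d}.
$$
With (\ref{iso}), we obtain $N^{-1}\sum_j\E'\langle\si_1\si_j\rangle_k^2\ge(d\chi/\ga-o(1))x_{k-d}$.

The number of patterns $l\le k$ that contain the spin $1$ is asymptotically Poisson with mean $\al\ga$, and $\al\chi>1$. Summing over $1\le d\le d_0$ with $d_0$ large, we find $\rho>1$ such that $x_k\ge\rho\,x_{k-d_0}$ for $M-\sqrt N\le k\le M$. Then $x_M\ge\rho^{\lfloor\sqrt N/d_0\rfloor}/N>1$, which is absurd.
\end{pf}

\begin{pf}[Proof of Theorem \ref{tpara}]
(i) If $\beta=\al\sinh^2U_\infty<1/2$, Lemma \ref{lrep} gives $\E Z_M^2\le K\Av e^{\beta NR^2}\le K$. By the Paley--Zygmund inequality, $\PP(Z_M\ge1/2)\ge c$, and concentration yields $\E\log Z_M=o(N)$. The upper bound is Lemma \ref{lks}.

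(iii) Given the first $k$ patterns, $Z_{k+1}/Z_k=\langle\psi_{k+1}\rangle_k$ lies in $[e^{-2U_\infty},e^{2U_\infty}]$ and has mean $1$. Its variance is $\langle\phi\rangle_k\le K\langle R^2\rangle_k$, because $\langle R^2\rangle_k\ge1/N$. Write $\E_k$ for this conditional expectation. Taylor's formula gives, for $r>0$,
\begin{equation}\label{incr}
\E_k\log\frac{Z_{k+1}}{Z_k}\ge-K\langle R^2\rangle_k,\qquad
\E_k\Big(\frac{Z_{k+1}}{Z_k}\Big)^{-r}\le\exp\big(K_r\langle R^2\rangle_k\big).
\end{equation}
If the maximum in (iii) tended to $0$, the first bound would give $\E\log Z_M=o(N)$, and hence $\al\le\al_c$.

(ii) We bound $\langle R^2\rangle_k$ with a large number $n$ of replicas. They cost a factor $Z_k^{-n}$, but they provide $\binom n2$ overlaps. Let $t=(1-\al\chi)/4$, which is positive by (i) and does not depend on $n$. By (\ref{nrep}) and (\ref{gauss}), if $\ep=\ep(n)$ is small, then
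$$
Y_k=\Av\Big[e^{tN|q|^2}\1_{|q|\le\ep}\prod_{a\le n}\Psi_k(\si^a)\Big]
$$
satisfies $\E Y_k\le K_n$ for $k\le M$. Put $\ep'=2^{-n}\ep$. By (\ref{over}), there is an event ${\cal E}$ of probability $1-O(N^{1-n})$ on which, for all $k\le M$,
$$
Y_k\le N^n,\qquad \min(Z_k,Z_k^2)\langle\1_{|R|>\ep'}\rangle_k\le e^{-cN}.
$$
Suppose that ${\cal E}$ holds and $Z_k\ge1/N$. For every $j\ge1$,
$$
\langle q_A^{2j}\rangle_k=N^{-2j}\sum_{i_1,\dots,i_{2j}}\langle\si_{i_1}\cdots\si_{i_{2j}}\rangle_k^{|A|}
\le\langle R^{2j}\rangle_k\le\ep'^{\,2j}+N^2e^{-cN}.
$$
If $|q|>\ep$, some $|q_A|$ exceeds $2\ep'$. Taking $j=\lfloor\sqrt N\rfloor$, we deduce that $\langle\1_{|q|>\ep}\rangle_k\le N^{-2}$. Jensen's inequality gives
$$
\exp\big(tN\langle|q|^2\1_{|q|\le\ep}\rangle_k\big)\le1+Y_kZ_k^{-n}\le1+N^{2n}.
$$
Since $\binom n2\langle R^2\rangle_k\le\langle|q|^2\rangle_k$, we conclude that
$$
\langle R^2\rangle_k\le\frac{6\log N}{t(n-1)N}\qquad\mbox{on }{\cal E}\cap\{Z_k\ge1/N\}.
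$$
By (\ref{incr}), $Z_k^{-r}\exp(-K_r\sum_{l<k}\langle R^2\rangle_l)$ is a supermartingale that starts at $1$. We may assume $\delta\le1$. On ${\cal E}\cap\{Z_M<N^{-\delta}\}$, evaluate it at the first $k$ with $Z_k<N^{-\delta}$. The maximal inequality gives
$$
\PP(Z_M<N^{-\delta})\le N^{-r\delta+6\al K_r/(t(n-1))}+O(N^{1-n}).
$$
It remains to choose $r$ large, and then $n$ large.
\end{pf}

\section{Expansion along paths}\label{paths}

From now on $\al<\al_c$, so that $\la(2)<1$. Set $D=\lfloor\log^2N\rfloor$; note that $e^{-cD}$ is smaller than any power of $1/N$.

All graphs below are sets of edges of the complete bipartite graph on the $N$ spins and the $M$ patterns. For such a graph $\Gamma$, let $\Gamma_k$ be the set of neighbors of the pattern $k$, let $|\Gamma|$ be the number of patterns with $\Gamma_k\ne\emptyset$, and let $\partial\Gamma$ be the set of spins of odd degree. We call $\Gamma$ a {\it diagram} if every $|\Gamma_k|$ is even. Its weight is then
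$$
w(\Gamma)=\prod_{k\le M}\hat\psi_k(\Gamma_k).
$$
Let $\E_\pm$ be the expectation over the signs of the $g_{i,k}$ alone. By (F2), $|w(\Gamma)|$ does not depend on these signs, and the weights of distinct diagrams are orthogonal under $\E_\pm$.

By a {\it path} $\pi$ between two spins we mean a self-avoiding one with $|\pi|\le D$. Let $\Pi_{ij}$ be the sum of $w(\pi)$ over the paths from $i$ to $j$, and write $\Pi=\Pi_{12}$.

\begin{theorem}\label{tpath}
Let $\al<\al_c$, and let $r>0$ satisfy $\la(r)\le1$. Then, for every $\delta>0$,
$$
\E\min\big(1,|\langle\si_1\si_2\rangle-\Pi|\big)^r\le KN^{-2+\delta}.
$$
\end{theorem}

We first discard the large diagrams. For a function $f$ on $\Sigma_N$, put
$$
Z(f)=\Av f\Psi_M,\qquad
Z^D(f)=\Av\Big[f\sum_{|I|\le D}\prod_{k\in I}(\psi_k-1)\Big],
$$
where $I$ runs over sets of patterns. For a set $S$ of spins, $Z^D(\si_S)$ is the sum of $w(\Gamma)$ over the diagrams with $\partial\Gamma=S$ and $|\Gamma|\le D$.

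\begin{lemma}\label{llow}
There is $\rho>1$ such that, for every set $S$ of spins,
\begin{equation}\label{l2}
\E\sum_{\partial\Gamma=S,\ |\Gamma|\le2D}\rho^{|\Gamma|}w(\Gamma)^2\le K .
\end{equation}
Moreover $\E|Z(f)-Z^D(f)|\le Ke^{-cD}$ for every deterministic $f$ with $|f|\le1$.
\end{lemma}

\begin{pf}
Choose $\rho>1$ with $\rho\al\chi<1$. By Lemma \ref{lrep}, for $\ep$ small,
\begin{equation}\label{near}
\Av\Big[\1_{|R|\le\ep}\sum_{j\ge0}\rho^j\binom Mj|\phi|^j\Big]
\le\Av\big[\1_{|R|\le\ep}\,e^{\rho M|\phi|}\big]\le K .
\end{equation}
Since $\Av\1_{|R|>\ep}\le2e^{-N\ep^2/2}$ and $(KN)^{2D}=e^{o(N)}$, we also have
\begin{equation}\label{far}
\Av\Big[\1_{|R|>\ep}\sum_{j\le2D}\rho^j\binom Mj|\phi|^j\Big]\le e^{-cN}.
\end{equation}
By orthogonality, the sum of $\E w(\Gamma)^2$ over the diagrams with $\partial\Gamma=S$ and $|\Gamma|=j$ equals $\binom Mj\Av\si_S\tau_S\phi(\si,\tau)^j$. This proves (\ref{l2}).

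For the second assertion we may assume $0\le f\le1$. With $c$ as in (\ref{over}), let
$$
Z'=\Av\big[f\,\Psi_M\1_{Z_M^\ep\le e^{-cN/2}}\big].
$$
Then $\E|Z(f)-Z'|\le e^{-cN/2}$. Separating the pairs with $|R|>\ep$, we also get
$$
\E Z'^2\le\Av\big[f(\si)f(\tau)(1+\phi)^M\1_{|R|\le\ep}\big]+e^{-cN/2}.
$$
The variables $\psi_k-1$ are centered and independent, so
$$
\E Z(f)Z^D(f)=\E Z^D(f)^2=\Av\Big[f(\si)f(\tau)\sum_{j\le D}\binom Mj\phi^j\Big].
$$
As $|Z^D(f)|\le e^{o(N)}$, replacing $Z(f)$ by $Z'$ on the left costs at most $e^{-cN/3}$. Therefore
$$
\E(Z'-Z^D(f))^2\le\E Z'^2-\E Z^D(f)^2+2e^{-cN/3}\le K\rho^{-D},
$$
by (\ref{near}) and (\ref{far}).
\end{pf}

The small diagrams with cycles will be handled by fractional moments. Let $T$ be a fixed set of two, three or four spins. Let $\cH_{T,d}$ be the set of connected graphs $H$ with at most $D^3$ edges that contain $T$, have no vertex of degree one outside $T$, and have cycle rank $d$ (edges minus vertices plus one). Such a graph has exactly $2^d$ edge subsets in which all degrees are even. It therefore contains at most $2^d$ paths between two given vertices. Put
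$$
v(H)=\1_{H\subset G}\prod_{k:\,|H_k|=2}|\hat\psi_k(H_k)| .
$$
We will use the following bound, valid for $N-N^{1/4}\le N'\le N$ and $j\ge0$:
\begin{equation}\label{binpo}
\PP\big({\rm Bin}(N'-2,\ga/N)=j\big)\le(1+KN^{-3/4})\,e^{-\ga}\frac{\ga^j}{j!}.
\end{equation}
Indeed, for $j\le N'-2$ the ratio of the two probabilities is $e^\ga(1-\ga/N)^{N'-2}\prod_{i<j}\frac{N'-2-i}{N-\ga}$, and the factors with $i\ge\ga$ are at most $1$.

\begin{lemma}\label{lcount}
If $\la(r)\le1$, there is $K$ such that, for all $d\ge0$,
$$
\E\sum_{H\in\cH_{T,d}}v(H)^r\le\Big(\frac{D^K}N\Big)^{|T|-1+d}.
$$
\end{lemma}

\begin{pf}
The sum of $\deg-2$ over the vertices of $H$ is $2d-2$, and there are at most four leaves. So there are at most $2d+2$ vertices of degree three or more, and their degrees add up to at most $6d+6$. Suppressing the vertices of degree two outside $T$ leaves a multigraph with at most $2d+6$ vertices and $3d+5$ edges. This multigraph, the types of its vertices and the lengths of its edges determine the shape of $H$, that is, $H$ up to the labels outside $T$. Since $d\le D^3$, there are at most $D^{K(d+1)}$ shapes.

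A shape with $a$ spins and $b$ patterns has $a+b+d-1$ edges and at most $N^{a-|T|}M^b$ labelings. Given $H\subset G$, the factors of $v(H)$ are independent copies of $|J'|$, where $J'$ is defined by (\ref{defJ}) with $p$ of law ${\rm Bin}(N-2,\ga/N)$. The shape thus contributes at most
\begin{equation}\label{shape}
N^{1-|T|-d}\prod_{k:\,|H_k|=2}\big(\al\ga^2\E|J'|^r\big)\prod_{k:\,|H_k|\ge3}\al\ga^{|H_k|}.
\end{equation}
By (\ref{binpo}), the first product is at most $(1+KN^{-3/4})^{D^3}\le2$. The second is at most $K^{d+1}$.
\end{pf}

Two distinct paths from $1$ to $2$ have a union $H\in\cH_{\{1,2\},d}$ with $d\ge1$, and $|w(\pi)w(\pi')|\le v(H)$. Hence, if $\la(r)\le1$,
\begin{equation}\label{two}
\E\sum_{\pi\ne\pi'}|w(\pi)w(\pi')|^r\le\sum_{d\ge1}4^d\Big(\frac{D^K}N\Big)^{1+d}\le\frac{D^{K'}}{N^2}.
\end{equation}

\begin{pf}[Proof of Theorem \ref{tpath}]
Since $\la(2)<1$, we may assume $r\le2$. The product $\Pi Z^D(1)$ is the sum of $w(\pi)w(\Gamma)$ over the pairs formed by a path $\pi$ from $1$ to $2$ and a diagram $\Gamma$ with $\partial\Gamma=\emptyset$ and $|\Gamma|\le D$. The vertex-disjoint pairs with $|\pi|+|\Gamma|\le D$ also appear in $Z^D(\si_1\si_2)$. Cancelling them gives
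$$
Z_M\big(\langle\si_1\si_2\rangle-\Pi\big)=Z(\si_1\si_2)-\Pi Z(1)=E_0+E_1-E_2-E_3,
$$
with the following terms:
\begin{itemize}
\item $E_0=Z(\si_1\si_2)-Z^D(\si_1\si_2)-\Pi\,(Z(1)-Z^D(1))$;
\item $E_1$ is the sum over the diagrams of $Z^D(\si_1\si_2)$ in which the component of $1$ is not a path from $1$ to $2$;
\item $E_2$ is the sum over the pairs $(\pi,\Gamma)$ that share a vertex;
\item $E_3$ is the sum over the vertex-disjoint pairs with $|\pi|+|\Gamma|>D$.
\end{itemize}
By (\ref{l2}), $\E\Pi^2\le K$ and $\E E_3^2\le K\rho^{-D}$. With the second part of Lemma \ref{llow}, this shows that $|E_0|+|E_3|\le e^{-cD}$ outside an event of probability $Ke^{-cD}$.

Let $\Omega$ be the event that no pattern contains more than $D$ spins, so that $\PP(\Omega^c)\le Ke^{-cD}$. On $\Omega$, a diagram with $|\Gamma|\le D$ and non-zero weight has at most $D^2$ edges. Let $\Lambda_H$ be the sum of $w(\Gamma)^2$ over the diagrams with $\partial\Gamma=\emptyset$ and $|\Gamma|\le D$ that use no pattern of $H$. We claim that, on $\Omega$,
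\begin{equation}\label{E12}
\max\big(\E_\pm E_1^2,\ \E_\pm E_2^2\big)\le\sum_{d\ge1}8^d\sum_{H\in\cH_{\{1,2\},d}}v(H)^2\Lambda_H .
\end{equation}

In a diagram of $E_1$, the component $H$ of $1$ contains $2$ by parity, and its other vertices have even degree. As it is not a path, it has a cycle. Since $|w(H)|\le v(H)$, orthogonality gives the bound for $E_1$.

Next, $\E_\pm E_2^2$ is a sum over quadruples $(\pi,\Gamma,\pi',\Gamma')$. By (F2), only those with $\pi\triangle\Gamma=\pi'\triangle\Gamma'$ contribute. Let $H$ be the component of $1$ in the union of the four graphs. It contains a component of $\Gamma$, hence a cycle, so $H\in\cH_{\{1,2\},d}$ with $d\ge1$. Outside $H$, the diagrams $\Gamma$ and $\Gamma'$ coincide. A pattern of degree two in $H$ is used, with both its edges, by two or four of the graphs. Thus the term is at most $v(H)^2w(\Gamma\setminus H)^2$ in absolute value. Given $H$, there are at most $2^d$ choices for each of $\pi$, $\pi'$ and $\Gamma\cap H$, and these determine $\Gamma'\cap H$. This proves (\ref{E12}).

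The variable $\Lambda_H$ is independent of $v(H)$, and $\E\Lambda_H^{r/2}\le K$ by (\ref{l2}). Use Jensen's inequality under $\E_\pm$, the subadditivity of $x\mapsto x^{r/2}$, and Lemma \ref{lcount}. We obtain
$$
\E\big[\1_\Omega|E_1-E_2|^r\big]\le K\sum_{d\ge1}8^d\Big(\frac{D^K}N\Big)^{1+d}\le\frac{D^{K'}}{N^2}.
$$
Finally, Theorem \ref{tpara}(ii) gives $Z_M\ge N^{-\delta/4}$ outside an event of probability $O(N^{-2})$. Dividing by $Z_M$ completes the proof.
\end{pf}

\section{Study of the limit law}\label{law}

The limit law depends on the neighborhoods of the spins, which are described by a random tree. Its root is a spin. Every spin has a Poisson$(\al\ga)$ number of child patterns, every pattern has a Poisson$(\ga)$ number of child spins, and the edges carry standard Gaussian variables, all independently. The coefficients $\hat\psi_k$ are defined as before. For a spin $a$, let $w_a$ be the weight of the path from the root to $a$. The {\it generation} $|a|$ is the number of patterns on this path.

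Let $J_1,J_2,\dots$ be independent copies of $J$. Size-biasing the Poisson law gives, for $f\ge0$,
\begin{equation}\label{many}
\E\sum_{|a|=\ell}f(w_a)=(\al\ga^2)^\ell\,\E f(J_1\cdots J_\ell).
\end{equation}
If $s>0$, then $\sum_{|a|=\ell}|w_a|^s$ is a martingale with mean $1$, the additive martingale of \cite{Bi}. Its increments have variance at most $K\la(2s)^\ell$, and $\la(2s)<1$. It therefore converges almost surely and in $L^2$ to a variable $W\ge0$ with $\E W=1$.

\begin{theorem}\label{tlaw}
Let $\al<\al_c$ and $s>0$. For every $n\ge2$, we have the convergence in law
$$
\big(N^{1/s}\langle\si_i\si_j\rangle\big)_{i<j\le n}\ \longrightarrow\
\big((\kappa W_iW_j)^{1/s}X_{ij}\big)_{i<j\le n},
\qquad \kappa=\frac1m\int_0^\infty\frac{1-\cos y}{y^{1+s}}\,dy .
$$
Here the $W_i$ are copies of $W$, the $X_{ij}$ have characteristic function $e^{-|t|^s}$, and all these variables are independent.
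\end{theorem}

We prepare the proof by computing the mean number of paths of a given weight. For any value of $s$, let $\nu$ be the restriction to $(0,1]$ of the measure
$$
\sum_{\ell\ge1}(\al\ga^2)^\ell\,\PP(|J_1\cdots J_\ell|\in\cdot\,).
$$

\begin{lemma}\label{lren}
If $r>s$, then $\int y^rd\nu=\la(r)/(1-\la(r))$. If $s>0$, the function $h(z)=z^s\nu(\{y>z\})$ is bounded on $(0,\infty)$ and tends to $1/(sm)$ as $z\to0$. In that case, as $z\to0$,
\begin{equation}\label{nuint}
\int_{(0,z]}y^2d\nu\le Kz^{2-s},\qquad \int_{(z,1]}y^sd\nu\sim\frac1m\log\frac1z .
\end{equation}
\end{lemma}

\begin{pf}
The first formula is a geometric series. For $s>0$, let $(\xi_\ell)$ be the random walk whose steps have the law of $-\log|J|$ under the probability $\al\ga^2|J|^sd\PP$. The steps are positive and have mean $m$. They are not arithmetic, since their support contains a half-line. We have
$$
h(e^{-t})=\sum_{\ell\ge1}\E\big[e^{-s(t-\xi_\ell)}\1_{\xi_\ell<t}\big].
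$$
By the key renewal theorem \cite[Chapter XI]{Fe}, this function is bounded and tends to $m^{-1}\int_0^\infty e^{-sx}dx$ as $t\to\infty$. Since $s<2$, integration by parts gives (\ref{nuint}).
\end{pf}

\begin{lemma}\label{lmean}
Consider a system with $N'\in[N-N^{1/4},N]$ spins, $M'\in[M-N^{1/4},M]$ patterns and edge probability $\ga/N$. Let $\pi$ run over the paths between two given spins with $|\pi|\le D'$, where $D/2\le D'\le D$. If $f\ge0$ is Borel and $f(0)=0$, then
$$
\E\sum_\pi f(|w(\pi)|)\le\frac2N\int fd\nu .
$$
Suppose also that $f=0$ on $[0,\theta^{D/2}]$ and $f(y)\le y^r$, where $\la(r)\le1$. Then, uniformly in $f$,
$$
\E\sum_\pi f(|w(\pi)|)=\frac1N\int fd\nu+O(N^{-3/2}).
$$
\end{lemma}

\begin{pf}
With falling factorials, the paths with $|\pi|=\ell$ contribute
$$
(N'-2)_{\ell-1}(M')_\ell\Big(\frac\ga N\Big)^{2\ell}\,\E f(|J_1'\cdots J_\ell'|),
$$
where the $J_i'$ are independent and given by (\ref{defJ}) with $p$ of law ${\rm Bin}(N'-2,\ga/N)$. The prefactor is $N^{-1}(\al\ga^2)^\ell(1+O(DN^{-3/4}))$, so (\ref{binpo}) gives the first assertion.

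By (\ref{binpo}) again, the laws of $|J'|$ and $|J|$, both multiplied by the density $\al\ga^2y^r$, differ by $O(N^{-3/4})$ in total variation. The second of these measures has mass at most $1$. Their $\ell$-fold products thus differ by $O(DN^{-3/4})$. Integrate $f(y)y^{-r}\le1$, with $y$ the product of the coordinates, and sum over $\ell\le D'$. The total error is $O(D^2N^{-7/4})$. The terms of $\nu$ with $\ell>D'$ are supported where $f$ vanishes.
\end{pf}

For $I\subset(0,1]$, let $\Pi(I)$ be the part of $\Pi$ formed by the paths with $|w(\pi)|\in I$. For $0<r\le2$, orthogonality and Lemma \ref{lmean} give
\begin{equation}\label{small}
\E_\pm|\Pi(I)|^r\le\sum_\pi|w(\pi)|^r\1_{|w(\pi)|\in I},
\qquad \E|\Pi(I)|^r\le\frac2N\int_Iy^rd\nu .
\end{equation}

\begin{pf}[Proof of Theorem \ref{tlaw}]
By Theorem \ref{tpath} with $r=s$, we may replace $\langle\si_i\si_j\rangle$ by $\Pi_{ij}$. Fix $x>0$, set $X_\pi=N^{1/s}w(\pi)$, and call $\pi$ {\it heavy} if $|X_\pi|>x$. By (\ref{small}) and (\ref{nuint}), the part of $N^{1/s}\Pi_{ij}$ due to the other paths has second moment at most $Kx^{2-s}$.

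We will show that the values $X_\pi$ of the heavy paths from $i$ to $j$, for $i<j\le n$, converge jointly to point processes that, given the $W_i$, are independent and Poisson with intensities
\begin{equation}\label{inten}
\frac{W_iW_j}{2m}\,|y|^{-1-s}\1_{|y|>x}\,dy .
\end{equation}
The sum of the points of such a process has conditional characteristic function
$$
\exp\Big(-\frac{W_iW_j}m\int_x^\infty\frac{1-\cos ty}{y^{1+s}}\,dy\Big),
$$
and the theorem follows by letting $x\to0$.

\medskip\noindent{\it Step 1: exploration.} Let $L=\lfloor\sqrt{\log N}\rfloor$. Reveal the patterns that contain one of the spins $1,\dots,n$, together with all their spins and Gaussian weights. Repeat with the new spins, for $L$ rounds in all, and let $\cF$ be the resulting $\sigma$-field. The expected number of vertices found is at most $K^L=N^{o(1)}$.

Let $\Omega'\in\cF$ be the event that the explored graph consists of $n$ disjoint trees with at most $N^{1/4}$ vertices in total. Until that size is reached, the probability of a collision and the total error in replacing binomial laws by Poisson laws are both $O(N^{-1/2})$. So $\PP(\Omega')\to1$, and we can couple the trees to agree, with probability tending to $1$, with the first $L$ generations of $n$ independent copies of the random tree above. Let $W_i$ be the martingale limits of these copies, and let $B_i$ be the set of spins of generation $L$ below $i$.

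Given $\cF$, on $\Omega'$, the unexplored patterns form a system as in Lemma \ref{lmean}, from which the spins of generation less than $L$ have been removed.

\medskip\noindent{\it Step 2: regular paths.} On $\Omega'$, a path $\pi\subset G$ from $i$ to $j$ descends from $i$ to some $a\in B_i$, follows a {\it middle part} to some $a'\in B_j$, and climbs to $j$. Call it {\it regular} if its middle part uses only unexplored patterns.

If $\pi$ is not regular, some pattern of its middle part is within distance $2L$ in $G$ of a spin $i'\le n$. When $i'\notin\{i,j\}$, join $i'$ to $\pi$ by a shortest route, which is empty if $i'$ lies on $\pi$. This gives a graph $H\subset G$ in $\cH_{\{i,j,i'\},0}$. When $i'\in\{i,j\}$, the distance along $\pi$ from $i'$ to that pattern exceeds $2L$. So $G$ contains a shortcut between two vertices of $\pi$, and adding it gives a graph $H\subset G$ in $\cH_{\{i,j\},1}$.

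In both cases at most $2L$ edges have been added. Repeat the count (\ref{shape}) with $r=s$, replacing $\E|J'|^s$ by $1$ for the added patterns. We get
$$
\E\Big[\1_{\Omega'}\sum_{\pi\ {\rm not\ regular}}|w(\pi)|^s\Big]\le\frac{K^LD^K}{N^2}=o(1/N).
$$
Hence, with probability tending to $1$, all heavy paths are regular. In the next two steps we work on $\Omega'$, and $\pi$ runs over all the possible regular paths. This index set is $\cF$-measurable.

\medskip\noindent{\it Step 3: the intensity.} Let $y\ge x$. For $a\in B_i$ and $a'\in B_j$ with $w_aw_{a'}\ne0$, put $z_{aa'}=yN^{-1/s}/|w_aw_{a'}|$. Apply Lemma \ref{lmean} to the middle parts, with $D'=D-2L$ and $f=z_{aa'}^s\1_{(z_{aa'},1]}$. This gives
$$
\sum_{\pi:\,i\to j}\PP(|X_\pi|>y\,|\,\cF)
=y^{-s}\sum_{a,a'}|w_aw_{a'}|^s\big(h(z_{aa'})+O(N^{-1/2})\big).
$$
In the random tree, (\ref{many}) and Markov's inequality give
$$
\E\sum_{|a|=L}|w_a|^s\1_{|w_a|^s<N^{-1/4}}=\PP\Big(\xi_L>\frac{\log N}{4s}\Big)\le\frac{4smL}{\log N}\longrightarrow0 .
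$$
Since $h$ is bounded, these spins may be ignored. For the remaining pairs, $z_{aa'}\le yN^{-1/(2s)}$. By Lemma \ref{lren}, the sum over $\pi$ converges in probability to $W_iW_jy^{-s}/(sm)$. Each $X_\pi$ is symmetric given $\cF$, so the conditional intensities converge to (\ref{inten}).

\medskip\noindent{\it Step 4: Poisson approximation.} Write $\pi\sim\pi'$ if their middle parts share a pattern. Given $\cF$, the variable $X_\pi$ is independent of the family $(X_{\pi'})_{\pi'\not\sim\pi}$. Let $p_\pi=\PP(\pi\mbox{ heavy}\,|\,\cF)$ and
$$
b_1=\sum_{\pi\sim\pi'}p_\pi p_{\pi'},\qquad
b_2=\sum_{\pi\sim\pi',\ \pi\ne\pi'}\PP(\pi,\pi'\mbox{ heavy}\,|\,\cF).
$$
Theorem 2 of \cite{AGG} states that a family of indicators with such a dependency structure is within $4(b_1+b_2)$, in total variation, of independent Poisson variables with the same means. We apply it to the indicators of $\{X_\pi\in I\}$, where $I$ runs over any finite partition of $\{|y|>x\}$. This refinement does not change $b_1$ or $b_2$. It thus remains to prove that both tend to $0$ in probability.

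By symmetry among the $M'$ unexplored patterns, $b_1\le(D^2/M')(\sum_\pi p_\pi)^2$, which tends to $0$ by Step 3. For $b_2$, Markov's inequality gives
$$
\E[\1_{\Omega'}b_2]\le x^{-2s}N^2\sum\E|w(\pi)w(\pi')|^s .
$$
This sum is over the pairs of distinct paths, with endpoints in $\{1,\dots,n\}$, that share a pattern which is not among the first $L$ or the last $L$ of either path. Let $T$ be their set of endpoints. Their union $H$ belongs to some $\cH_{T,d}$, and each $(T,H)$ arises from at most $K4^d$ pairs. Since $|w(\pi)w(\pi')|\le v(H)$, Lemma \ref{lcount} bounds the terms with $|T|-1+d\ge3$ by $D^K/N^3$ in total.

The remaining cases are $|T|=2$, $d=1$, where the paths go around the two sides of a single cycle, and $|T|=3$, $d=0$, where they leave a common endpoint in a tree. In both cases $\pi\cap\pi'$ consists of segments that start at common endpoints. One of these segments contains more than $L$ patterns, so at least $L$ factors of $v(H)$ occur twice in $w(\pi)w(\pi')$. Thus $|w(\pi)w(\pi')|\le\theta^Lv(H)$, and these terms add up to at most $\theta^{sL}D^K/N^2$. Altogether,
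$$
\E[\1_{\Omega'}b_2]\le x^{-2s}D^K\big(N^{-1}+\theta^{sL}\big)\longrightarrow0,
$$
because $L/\log D\to\infty$.
\end{pf}

\section{Decorrelation rates}\label{rates}

We can now return to (\ref{mrt}). Moments of order below $s$ come from typical pairs of spins, while those of order above $s$ come from pairs joined by a short path.

\begin{theorem}\label{tmom}
Let $\al<\al_c$ and $r>0$. As $N\to\infty$,
$$
\E|\langle\si_1\si_2\rangle|^r\sim
\begin{cases}
\dfrac{\la(r)}{1-\la(r)}\,\dfrac1N&\mbox{if }r>s,\\[4mm]
\dfrac{\log N}{smN}&\mbox{if }r=s,\\[4mm]
\kappa^{r/s}\,(\E W^{r/s})^2\,\E|X_{12}|^r\;N^{-r/s}&\mbox{if }r<s.
\end{cases}
$$
\end{theorem}

All three constants are positive and finite. The case $r=1$ reads as follows.

\begin{corollary}
Let $\al<\al_c$ and $\al_1=1/(\ga^2\E|J|)$. Then (\ref{mrt}) holds for some constant $K$ if and only if $\al<\al_1$. In that case $N\,\E|\langle\si_1\si_2\rangle|\to\al/(\al_1-\al)$.
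\end{corollary}

\begin{pf}[Proof of Theorem \ref{tmom}]
The functional $\|Y\|=(\E\min(1,|Y|)^r)^{1/\max(1,r)}$ satisfies the triangle inequality. For $r\ge s$, Theorem \ref{tpath} therefore reduces the problem to finding the asymptotics of $\E\min(1,|\Pi|)^r$. For $x>0$ put
$$
\Delta_x=\E_\pm\min\big(1,|\Pi((x,1])|\big)^r-\sum_\pi|w(\pi)|^r\1_{|w(\pi)|>x}.
$$
This vanishes unless at least two paths have $|w(\pi)|>x$.

\medskip\noindent{\it The case $r>s$.} Fix $x\in(0,1)$. Then $|\Delta_x|$ is at most the number of ordered pairs of distinct paths with weights above $x$ in absolute value. By (\ref{two}), $\E|\Delta_x|\le x^{-2r}D^K/N^2$. Lemma \ref{lmean} now gives
$$
N\,\E\min\big(1,|\Pi((x,1])|\big)^r\longrightarrow\int_{(x,1]}y^rd\nu .
$$
With $r'=\min(r,2)>s$, inequality (\ref{small}) gives
$$
N\,\E\min\big(1,|\Pi((0,x])|\big)^r\le2\int_{(0,x]}y^{r'}d\nu .
$$
Let $x\to0$ and use Lemma \ref{lren}.

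\medskip\noindent{\it The case $r=s$.} Fix $\delta\in(0,1)$, and let $x_0=N^{-1/s}$ and $x=N^{-(1-\delta)/s}$. By (\ref{small}) and (\ref{nuint}),
$$
\E|\Pi((0,x_0])|^s\le\big(\E\,\Pi((0,x_0])^2\big)^{s/2}\le\frac KN,\qquad
\E|\Pi((x_0,x])|^s\le(2\delta+o(1))\frac{\log N}{smN}.
$$
The first inequality in (\ref{small}) shows that $|\Delta_x|\le\sum_\pi|w(\pi)|^s\1_{|w(\pi)|>x}$. When $\Delta_x\ne0$, this sum has at least two terms, so it is at most $x^{-s}\sum_{\pi\ne\pi'}|w(\pi)w(\pi')|^s$. By (\ref{two}), $\E|\Delta_x|\le D^KN^{-1-\delta}$. Lemmas \ref{lren} and \ref{lmean} then yield
$$
\E\min\big(1,|\Pi((x,1])|\big)^s=(1-\delta+o(1))\frac{\log N}{smN}.
$$
Let $\delta\to0$.

\medskip\noindent{\it The case $r<s$.} For $0<y\le1$, the same two lemmas and (\ref{small}) give
$$
\PP(|\Pi|>y)\le\frac2N\,\nu((y,1])+y^{-2}\,\E\,\Pi((0,y])^2\le\frac K{Ny^s}.
$$
By Theorem \ref{tpath} with exponent $s$, the same bound holds for $\langle\si_1\si_2\rangle$. Hence $|N^{1/s}\langle\si_1\si_2\rangle|^r$ is uniformly integrable, and Theorem \ref{tlaw} gives the result.
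\end{pf}

We finish with the passage from the diluted rate $1/N$ to the fully connected rate $N^{-1/2}$.

\begin{proposition}
Suppose in addition that $u$ has two bounded continuous derivatives, and that
$$
\beta=\frac{\E(z^2-1)e^{u(z)}}{\E e^{u(z)}}\ne0,
$$
where $z$ is standard Gaussian. Fix $0<\al<1/(2\sinh^2U_\infty)$, and consider the model with potential $u(\cdot/\sqrt\ga)$. Then $\al<\al_c$ for every $\ga$, and
$$
\lim_{\ga\to\infty}(2-s)\log\ga=\log\frac1{\al\beta^2}.
$$
\end{proposition}

\begin{pf}
The first assertion is Theorem \ref{tpara}(i). Let $F=e^u$. Averaging over $\si_1$ and $\si_2$, we have for every real $y$
$$
\Av\si_1\si_2F\Big(y+\frac{g_1\si_1+g_2\si_2}{\sqrt\ga}\Big)
=\frac{g_1g_2}{4\ga}\int_{[-1,1]^2}F''\Big(y+\frac{g_1t_1+g_2t_2}{\sqrt\ga}\Big)dt_1dt_2 .
$$
So $|\ga J|\le K|g_1g_2|$, with $K$ independent of $\ga$. By Lindeberg's theorem, the law under $\Av$ of $\ga^{-1/2}\sum_{3\le i\le p+2}g_i\si_i$ converges in probability to the standard Gaussian law. Since $\E F''(z)=\E(z^2-1)F(z)$, it follows that $\ga J\to\beta g_1g_2$ in $L^2$. Therefore
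$$
\la(r)=\al\ga^{2-r}\big(\E|\beta g_1g_2|^r+o(1)\big)
$$
uniformly in $r\in[1,2]$. This tends to infinity for each $r<2$, so $s\to2$. Taking $r=s$ then gives $\ga^{2-s}\to1/(\al\beta^2)$.
\end{pf}

The proposition applies to $u(x)=U_\infty e^{-x^2}$ for every $U_\infty>0$, since $e^{u(z)}$ is then a strictly decreasing function of $z^2$. Hence no smallness condition on $\al$ and $U_\infty$ alone implies (\ref{mrt}): the dependence on $\ga$ in the hypothesis of \cite{MRT} cannot be removed. Finally, replacing $\al$ by $\al/\la(r)$ lowers the index to any $r\in(0,s)$, so every index in $(0,2)$ occurs below condensation.

\end{document}
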